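# Approximate Bayesian Computation with Unknown Transformations of the Summary Statistics: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian Computation uses $n$ simulations to estimate a posterior density given $d$ summary statistics. Blum (2010) obtained a mean square error of order $n^{-4/(d+5)}$ and proposed transforming each summary statistic to reduce the bias. We determine what such transformations can achieve when they are unknown. We assume that the summaries have a density bounded above and below on a cube, and that the posterior density has $\beta$ bounded derivatives once each summary is passed through an unknown function with $\alpha$ bounded derivatives. Here $\alpha$ and $\beta$ are known positive integers. If the slopes of these functions are bounded away from zero, the minimax mean square error at a point is of order $n^{-2\beta/(2\beta+d+1)}+n^{-2\alpha/(2\alpha+1)}$. Without this restriction, and for $d\ge2$, the second term becomes $(\log\log n/n)^{2\alpha/(2\alpha+1)}$. For $d\geq2$, linear estimators attain these rates if and only if $\beta<\alpha(d+1)$. Under analogous assumptions, we also find the exact rates for homoscedastic posteriors and for increasing transformations with no prescribed smoothness.

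## 1 Introduction

In Approximate Bayesian Computation (ABC), parameters $\theta_1,\dots,\theta_n$ are drawn from the prior, and a simulator returns a vector $\mathbf s_i$ of $d$ summary statistics for each of them. These pairs are used to estimate the posterior density $g(\theta|\mathbf s_{obs})$ of a scalar parameter at the observed summaries.

Blum (2010) computed the asymptotic bias and variance of smooth rejection, of the linear adjustment of Beaumont et al. (2002), and of a quadratic adjustment. His expansions give a mean square error of order $n^{-4/(d+5)}$ for all three. To simplify the regression of $\theta$ on $\mathbf s$, he proposed replacing each summary by itself, its square root or its logarithm, with the choice made from the simulations. We ask how far this idea can be taken. If some unknown transformation of each summary makes the posterior very regular, how accurately can it be estimated at $\mathbf s_{obs}$?

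Later ABC theory covers nearest-neighbor acceptance (Biau et al. 2015), computational cost (Barber et al. 2015) and adjustment for large data sets (Li and Fearnhead 2018), all with given summaries. The results closest to our question concern composite functions. For regression with integrated loss, the exponents that we obtain follow, up to logarithmic factors in the risk, from Baraud and Birgé (2014) and Schmidt-Hieber (2020); see also Horowitz and Mammen (2007).

ABC needs accuracy at a single value of the summaries, and integrated rates need not carry over to local losses. For a univariate function of a multivariate one, Juditsky et al. (2009) showed that the sup-norm rate can be polynomially slower than the integrated rate. In index models, an unknown orientation can cost a power of $\log n$ at a point (Serdyukova 2026).

In this paper we find the pointwise minimax risk for coordinatewise transformations, up to constants. There is no logarithmic loss when the transformations are invertible with slopes bounded away from zero. Otherwise an iterated logarithm appears, and a single cross term of a quadratic regression is enough to produce it. To our knowledge, these rates are new. The main tool is a determinant argument, which shows that two nearby composite functions can differ appreciably on only a few shapes of window around the target.

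Section 2 describes the models and Section 3 states the theorems. Section 4 constructs the estimators. Section 5 gives the examples that prove the lower bounds. The hypotheses and the proofs of the upper bounds are in the Appendix.

## 2 Parameter inference with transformed summary statistics

### 2.1 Two models

Write $\mathbf s=(s^1,\dots,s^d)\in[0,1]^d$ and $T(\mathbf s)=(T_1(s^1),\dots,T_d(s^d))$. In the *general model*,
$$g(\theta|\mathbf s)=G(\theta,T(\mathbf s)).$$
In the *homoscedastic model*, which is the favorable case for regression adjustment,
$$g(\theta|\mathbf s)=h\big(\theta-G(T(\mathbf s))\big).$$
The functions $T_j$, $G$ and $h$ are unknown and have respectively $\alpha$, $\beta$ and two bounded derivatives. We call the transformations *invertible* when their slopes are bounded away from zero by a fixed constant. The density $p$ of the summaries is unknown and bounded above and below. It need not be continuous, and the summaries may be dependent. Appendix A gives the precise conditions.

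### 2.2 Risk and linear estimators

Fix an evaluation point $(\theta_0,\mathbf s_{obs})$. The minimax risk is
$$\mathcal R_n=\inf_{\hat g}\ \sup\ E\big[(\hat g-g(\theta_0|\mathbf s_{obs}))^2\big],$$
where the supremum is over all models satisfying the stated hypotheses.

An estimator is *linear* if it has the form $\sum_iW_i(\theta_i)$, where the functions $W_i$ may depend on $\mathbf s_1,\dots,\mathbf s_n$. Smooth rejection is linear for any kernels, bandwidths and transformations chosen without looking at the $\theta_i$.

We write $a_n\asymp b_n$ when the ratio stays between two positive constants for large $n$. Constants $c,C$ may depend on $\alpha,\beta,d$ and the bound $L$ of Appendix A. In lower bounds they may also depend on the evaluation point.

## 3 Minimax risk in ABC

### 3.1 Main theorem

**Theorem 1.** *Consider the general model under (A1)–(A3).*

*(i) With invertible transformations and $d\ge1$,*
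$$\mathcal R_n\asymp n^{-\frac{2\beta}{2\beta+d+1}}+n^{-\frac{2\alpha}{2\alpha+1}}.$$

*(ii) If invertibility is not required and $d\ge2$,*
$$\mathcal R_n\asymp n^{-\frac{2\beta}{2\beta+d+1}}+\Big(\frac{\log\log n}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

**Remark 1. Curse of dimensionality.** Take $\alpha=2$ and $\beta\geq2$, so that $g$ has the two derivatives assumed by Blum. For $\beta=2$, the rate $n^{-4/(d+5)}$ cannot be improved. As $\beta$ grows, the rate improves until $\beta=2d+2$. From there on it is $n^{-4/5}$ in case (i) and $(\log\log n/n)^{4/5}$ in case (ii). The first term in the theorem is the classical rate for a $\beta$-smooth function of $d+1$ variables, so ignorance of $T$ does not affect the rate when $\beta<\alpha(d+1)$.

**Remark 2. The iterated logarithm.** A product of two transformed summaries can be concentrated on a rectangle around $\mathbf s_{obs}$. The area of the rectangle limits the height of the product, but its aspect ratio is free. There are about $\log n$ distinguishable aspect ratios, and searching among them costs $\log\log n$. With invertible transformations, each posterior leaves essentially only a bounded number of shapes in doubt (Lemma 3).

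**Remark 3. Effect of design.** The lower bounds in Theorem 1 hold when the prior is known to be uniform. Their second terms hold even if $G$ is known and each $\theta_i$ is chosen using the earlier simulations. Sequential samplers therefore cannot remove these terms.

### 3.2 Homoscedastic posteriors

**Theorem 2.** *Consider the homoscedastic model under (A1), (A2) and (A4). Then*
$$\mathcal R_n\asymp n^{-4/5}+n^{-\frac{2\beta}{2\beta+d}}+\Big(\frac{\ell_n}{n}\Big)^{\frac{2\alpha}{2\alpha+1}},$$
*where $\ell_n=1$ for invertible transformations and $d\geq1$, and $\ell_n=\log\log n$ if invertibility is not required and $d\ge2$.*

In particular, suppose that invertible, twice differentiable transformations make the regression quadratic and that the residuals are homoscedastic. The rate $n^{-4/5}$ of univariate density estimation is then attainable in every fixed dimension, without knowing the transformations.

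### 3.3 What is gained by fitting the transformations

**Theorem 3.** *Let $d\geq2$, in either setting of Theorem 1. If $\beta<\alpha(d+1)$, a linear estimator attains the minimax rate. If $\beta\ge\alpha(d+1)$, none does: the minimax risk $\mathcal R_n^{\rm lin}$ among linear estimators satisfies*
$$c(\log n)^{d-1}\le n^{\frac{2\alpha}{2\alpha+1}}\,\mathcal R_n^{\rm lin}\le C(\log n)^{2d}.$$

In the general model, using the $\theta_i$ to select transformations thus improves the best worst-case risk by at most a power of $\log n$. The next theorem covers increasing transformations with no prescribed smoothness, including logarithms and square roots near their singularities.

**Theorem 4.** *Assume (A3) and (A5): the $T_j$ are arbitrary increasing bijections, and the density bounds apply to $T(\mathbf s)$. For $d\ge1$,*
$$\mathcal R_n\asymp n^{-\frac{2\beta}{2\beta+d+1}}+n^{-2/3}.$$
*This rate is attained by an estimator that uses the simulated and observed summaries only through their coordinatewise ranks.*

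For $\beta=2$, a single estimator therefore attains $n^{-4/(d+5)}$ whenever some such transformation makes the posterior twice differentiable.

## 4 Choosing an estimator

### 4.1 Windows of all shapes

In the general model, put $D=d+1$ and $f(\theta,\mathbf s)=g(\theta|\mathbf s)$. In the homoscedastic model, put $D=d$ and $f=G\circ T$. In both cases $f$ belongs to the class $\mathcal F$ of functions $G(T_1(x_1),\dots,T_D(x_D))$ on $[0,1]^D$ with $\|G\|_{C^\beta}\le L$ and $T_j$ as in (A2). Let $\mathcal F^\uparrow$ be the subclass with invertible $T_j$.

To estimate $f$ at a point $x^*$, substitute $x_j^*\pm x_j/2$ for each coordinate, choosing the sign so as to stay in $[0,1]$. This changes only the constants in the hypotheses, uniformly in $x^*$. Simulations whose summaries fall outside the new cube will get weight zero. We may thus take the target to be $f(0)$.

Let $\Pi_m$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree at most $\alpha$ on each dyadic interval of length $2^{-m}$. Put $\Delta_0=\Pi_0$ and $\Delta_m=\Pi_m-\Pi_{m-1}$. For $l\in\{0,1,\dots\}^D$, write $|l|=\sum_j l_j$ and
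$$\Delta_l=\Delta_{l_1}\otimes\dots\otimes\Delta_{l_D},\qquad R_l=\prod_j[0,2^{-l_j}),\qquad |F|_l=\sup_{R_l}|\Delta_lF|.$$
Such tensor expansions go back to Smolyak (1963). Their relevance to composite functions is discussed by Akakpo (2016). Define also
$$\phi(l)=\max\{k\cdot l:\ k\in[0,\alpha]^D,\ |k|\le\beta\},\qquad \kappa=\max\Big(\frac1\alpha,\frac D\beta\Big),\qquad H=\frac{\log_2n}{\kappa+3/2}.$$
On $R_l$, the function $\Delta_lf$ is a polynomial. Lemma 2 constructs a linear estimator $\hat\Delta_l$ of this polynomial whenever $\phi(l)\le H$. Our linear estimator of $f(0)$ is
$$\hat f_{\rm lin}=\sum_{l:\ \phi(l)\le H,\ \ 2^{|l|/2}n^{-1/2}\le2^{-\phi(l)}}\hat\Delta_l(0).\tag{1}$$

### 4.2 Fitting the transformations

We use (1) when $\beta<\alpha D$. Otherwise we may assume $\beta=\alpha D$, since lowering $\beta$ enlarges the class. Then $\phi(l)=\alpha|l|$. Put
$$J=\Big\lfloor\frac{\log_2n}{2\alpha+1}\Big\rfloor,\qquad\delta=2^{-\alpha J},\qquad\eta=\frac1{12},\qquad\|F\|=\sup_l\frac{2^{\eta|J-|l||}\,|F|_l}{\delta}.$$
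For $|l|\le J$, the discrepancy of a candidate $u\in\mathcal F$ is
$$e_l(u)=\delta^{-1}2^{2\eta(J-|l|)}\sup_{R_l}|\hat\Delta_l-\Delta_lu|.$$
For an integer $q\ge1$, call $l$ a *$q$-peak* of $F$ if
$$\|F\|\le2^q\quad\text{and}\quad|F|_l\ge2^{-q}\delta.$$

**Invertible transformations.** Let $P_q(u)$ be the set of indices that are a $q$-peak of $u-\tilde u$ for some $\tilde u\in\mathcal F^\uparrow$. These are the window shapes on which $u$ has a close competitor. Let $q_l(u)$ be the least $q$ with $l\in P_q(u)$, or $\infty$ if there is none. Define
$$\lambda(u)=\max_{|l|\le J}\frac{e_l(u)}{q_l(u)^{D+1}},\qquad u\in\mathcal F^\uparrow.\tag{2}$$
Each candidate is thus tested most strictly on its own doubtful windows.

**Transformations that need not be invertible.** We use the median device of Nemirovsky and Yudin (1983). Let $N$ be the least odd integer exceeding $3+D\log(1+\log_2n)$. Form $N$ disjoint blocks of $\lfloor n/N\rfloor$ simulations, and define $H,J,\delta$ with this block size in place of $n$. With $e_l^{(k)}$ computed from block $k$, define
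$$\lambda(u)=\max_{|l|\le J}\ \operatorname*{median}_{1\le k\le N}\ e_l^{(k)}(u),\qquad u\in\mathcal F.\tag{3}$$

In either case, choose $\hat f$ with $\lambda(\hat f)\le\inf\lambda+1$ and report $\hat f(0)$. The criteria depend on $u$ through finitely many polynomials and elements of $\{1,2,\dots,\infty\}$. The infimum can therefore be taken over a fixed countable set, and $\hat f$ can be chosen measurably.

### 4.3 Regression adjustment

In the homoscedastic model, use half of the simulations to estimate $f$ as above at every point of a grid of mesh $1/n$. Extend the estimate to the cube by taking the nearest grid point. Adjust all the remaining simulations, in the manner of Beaumont et al. (2002):
$$\theta_i^*=\theta_i-\hat f(\mathbf s_i)+\hat f(\mathbf s_{obs}).$$
Finally, apply to the $\theta_i^*$ a kernel density estimator with the Epanechnikov kernel and bandwidth $n^{-1/5}$.

## 5 Examples

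The examples prove all the lower bounds. We use Le Cam's method in the following form (Tsybakov 2009, Chapter 2). Suppose that the targets under data distributions $Q_1,\dots,Q_N$ all differ by at least $\rho$ from the target under $Q_0$. If $\chi^2(N^{-1}\sum_mQ_m,Q_0)\le C$, then every estimator has mean square error at least $c\rho^2$ under one of these $N+1$ distributions.

Throughout, $\mathbf s$ is uniform, $z_j=s^j-s^j_{obs}$, $a(\theta)=\cos2\pi(\theta-\theta_0)$, and $c>0$ is small. Fix an even smooth function $\psi$, supported in $(-1,1)$, with $\int\psi=0$ and $\psi=1$ on $[-1/2,1/2]$. Put
$$u_m(z)=c\,2^{-\alpha m}\psi(2^mz),\qquad m\ge m_0,$$
where $m_0$ is large enough that each $u_m(z_j)$ vanishes near $s^j=0$ and $s^j=1$. The $u_m$ are orthogonal, because $u_m$ is constant on the support of $u_{m'}$ for $m'>m$. Their derivatives have disjoint supports.

### 5.1 Example 1: A local bump and a distorted summary

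Take $T$ to be the identity and $b=n^{-1/(2\beta+d+1)}$. Compare $g=1$ with
$$g(\theta|\mathbf s)=1+cb^\beta\psi\Big(\frac{\theta-\theta_0}b\Big)\prod_j\psi\Big(\frac{z_j}b\Big).$$
The $\chi^2$ divergence per simulation is $O(1/n)$, and the targets differ by $cb^\beta$. This gives the term $n^{-2\beta/(2\beta+d+1)}$.

Next take $G(\theta,\mathbf t)=1+c\,a(\theta)(t_1-\frac12)$, with $T_j$ the identity for $j\geq2$. Compare $T_1=s^1$ with $T_1=s^1+u_m(z_1)$, where $2^{(2\alpha+1)m}\asymp n$. Both transformations are invertible. The divergence per simulation is again $O(1/n)$, and we obtain the term $n^{-2\alpha/(2\alpha+1)}$.

This proves the lower bound of Theorem 1(i). With $\alpha=1$, it also proves that of Theorem 4.

In all these models the prior is uniform, so the density of $\mathbf s$ given $\theta$ equals $g(\theta|\mathbf s)$. For the second pair, the divergence given $\theta$ is $O(1/n)$ uniformly in $\theta$. Successive conditioning then gives the same bound under any sequential design.

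### 5.2 Example 2: One cross term

Let $d\ge2$ and $G(\theta,\mathbf t)=1+c\,a(\theta)(t_1-\frac12)(t_2-\frac12)$. Let $J$ be the least integer with $2^{(2\alpha+1)J}\ge n/\log\log n$. The null model has $T_1=T_2=\frac12$, so that $g=1$. For $m_0\le m\le J-m_0$, take $T_1=\frac12+u_m(z_1)$ and $T_2=\frac12+u_{J-m}(z_2)$. This gives $N\asymp\log n$ alternatives
$$g_m=1+c\,a(\theta)F_m(\mathbf s),\qquad F_m=u_m(z_1)\,u_{J-m}(z_2).$$
Their priors are uniform. The $F_m$ are orthogonal, $F_m(\mathbf s_{obs})=c^22^{-\alpha J}$, and $n\|F_m\|_2^2\le\frac14\log\log n$ for small $c$.

The likelihood ratios $\mathcal L_m$ with respect to the null model satisfy
$$E_0[\mathcal L_m\mathcal L_{m'}]=1\quad(m\ne m'),\qquad E_0[\mathcal L_m^2]\le(1+\|F_m\|_2^2)^n\le(\log n)^{1/4}.$$
These relations follow by integrating each $\mathbf s_i$ given $\theta_i$ and the past, so they also hold for sequential designs. The divergence of the mixture is at most $(\log n)^{1/4}/N$, which tends to zero. Hence
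$$\mathcal R_n\ge c\,(\log\log n/n)^{2\alpha/(2\alpha+1)}.$$
With Example 1, this proves the lower bound of Theorem 1(ii) and Remark 3. A mixture over scales produces an iterated logarithm in a similar way in adaptive testing (Spokoiny 1996), where the scale is unknown because the smoothness is.

### 5.3 Example 3: Gaussian posteriors

Let $h$ be the standard normal density, and choose $a_0\in\{0,1\}$ different from $\theta_0$, so that $h'(\theta_0-a_0)\ne0$. A small change of $f(\mathbf s_{obs})$ away from $a_0$ then changes the target by a comparable amount. For perturbations $F,F'$ of $f$ that are bounded by one, the likelihood ratios satisfy
$$E_0[\mathcal L_F\mathcal L_{F'}]=\Big(\int e^{FF'}\Big)^n\le\exp\Big(n\int FF'+n\int F^2F'^2\Big).$$
We apply this in three ways.

- Perturb $f=a_0$ by $cb^\beta\prod_j\psi(z_j/b)$, with $b=n^{-1/(2\beta+d)}$. This gives $n^{-2\beta/(2\beta+d)}$.
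- Take $G=a_0+c(t_1-s^1_{obs})$ and the two transformations of Example 1. This gives $n^{-2\alpha/(2\alpha+1)}$.
- Take $G=a_0+(t_1-\frac12)(t_2-\frac12)$ and the transformations of Example 2. Since $n\int F_m^2F_{m'}^2\to0$ uniformly, the divergence of the mixture still tends to zero. This gives the term with the iterated logarithm.

Finally, keep $f=a_0$ and add $cb^2\psi((\cdot-\theta_0+a_0)/b)$ to $h$, with $b=n^{-1/5}$. The mass and mean of $h$ are unchanged, and the divergence per simulation is $O(1/n)$. This gives $n^{-4/5}$ and completes the lower bound of Theorem 2.

### 5.4 Example 4: An average of models

We adapt the convexity argument for linear estimators (see Donoho et al. 1990). Choose $J$ with $2^{(2\alpha+1)J}\asymp n(\log n)^{d-1}$. For independent uniform angles $\zeta,\zeta_1,\dots,\zeta_d$, put
$$T_j=s^j+\sum_{m=m_0}^J\cos(m\zeta+\zeta_j)\,u_m(z_j),\qquad G=1+c\cos\Big(J\zeta+\sum_j\zeta_j\Big)a(\theta)\prod_j\big(t_j-\tfrac12\big).$$
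The derivatives of the $u_m$ have disjoint supports, so every realization satisfies the hypotheses with invertible transformations. Averaging over the angles gives
$$g^*=1+c\,2^{-d}a(\theta)\sum_{m_1+\dots+m_d=J}\ \prod_ju_{m_j}(z_j).$$
The sum has $N\asymp(\log n)^{d-1}$ orthogonal terms. Thus $\|g^*-1\|_2^2\le C/n$, while $g^*(\theta_0|\mathbf s_{obs})-1\asymp N2^{-\alpha J}$. Under $g=1$ or under $g^*$, every estimator has risk at least
$$cN^22^{-2\alpha J}\ge c'(\log n)^{d-1}n^{-2\alpha/(2\alpha+1)}.$$

Now take a linear estimator and condition on the summaries. Its squared bias is convex in $g$. Its variance under $g^*$ is at most three times its variance under any realization, because all the densities lie in $[\frac12,\frac32]$. Its risk under $g^*$ is therefore at most three times its maximal risk over the class. This proves the lower bound of Theorem 3.

## 6 Conclusion

When the posterior is sufficiently smooth on a transformed scale, the exponent of the ABC risk no longer depends on the number of summaries, even though that scale is unknown. The limit is then set by the smoothness of the transformations. For twice differentiable transformations it is $n^{-4/5}$ under invertibility, and $(\log\log n/n)^{4/5}$ without it when $d\geq2$.

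The results are for fixed $d$ and known smoothness bounds. They concern nonparametric families of transformations, and do not describe selection from a finite list. The estimators defined by (2) and (3) establish what is statistically possible, and we make no claim that they can be computed efficiently.

## APPENDIX A. Hypotheses

Fix integers $\alpha,\beta\ge1$ and a number $L\ge2$. The norm $\|\cdot\|_{C^k}$ is the largest supremum norm of a partial derivative of order at most $k$. Except in Remark 3, the pairs $(\theta_i,\mathbf s_i)$ are independent and identically distributed.

**A1)** The summaries have a density $p$ on $[0,1]^d$ with $1/L\le p\le L$, and $\mathbf s_{obs}\in(0,1)^d$.

**A2)** Each $T_j$ maps $[0,1]$ into itself and $\|T_j\|_{C^\alpha}\le L$. It is called invertible if also $|T_j'|\ge1/L$.

**A3)** The parameter lies in $[0,1]$, $\theta_0\in(0,1)$, and $g(\theta|\mathbf s)=G(\theta,T(\mathbf s))$ with $\|G\|_{C^\beta([0,1]^{d+1})}\le L$.

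**A4)** The parameter is real, and $g(\theta|\mathbf s)=h(\theta-G(T(\mathbf s)))$ with $\|G\|_{C^\beta([0,1]^d)}\le L$. The density $h$ has mean zero, variance at most $L$, and $\|h\|_{C^2(\mathbb R)}\le L$.

**A5)** Each $s^j$ takes values in an open interval containing $s^j_{obs}$, and $T_j$ is an increasing bijection from this interval onto $(0,1)$. The density of $T(\mathbf s)$ lies between $1/L$ and $L$.

## APPENDIX B. Proof of the upper bounds in Theorems 1 and 3

We bound the error in estimating $f(0)$ in both models. The first two lemmas control the coefficients and their estimates.

**Lemma 1.** *For $f\in\mathcal F$, we have $\|\Delta_lf\|_\infty\le C2^{-\phi(l)}$ and $f=\sum_l\Delta_lf$ uniformly. For $H\geq1$, the terms with $\phi(l)>H$ contribute at most $CH^D2^{-H}$.*

**Proof.** For $m\ge1$, $\Delta_mu(x)$ is the integral of $u$ against a kernel that is bounded by $C2^m$, is supported on an interval of length $2^{1-m}$, and annihilates polynomials of degree at most $\alpha$. For $k\le\alpha$, integration by parts expresses it as the integral of $u^{(k)}$ against a kernel of $L^1$ norm at most $C2^{-km}$.

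By the chain rule, $\partial^kf$ is bounded for every integer vector $k\in[0,\alpha]^D$ with $|k|\le\beta$. Integrating by parts in each coordinate with $l_j\geq1$ gives $\|\Delta_lf\|_\infty\le C2^{-k\cdot l}$. The polytope defining $\phi$ has integer vertices, so the first bound follows.

Since $\phi(l)\ge\max_jl_j$, at most $(t+1)^D$ indices have $\phi(l)\le t$. This gives absolute convergence and the tail bound. The sum is $f$ because $\Pi_m^{\otimes D}f\to f$. ∎

**Lemma 2.** *For each $l$ with $\phi(l)\le H$, there is a linear estimator $\hat\Delta_l$ such that*
$$\Big(E\sup_{R_l}|\hat\Delta_l-\Delta_lf|^2\Big)^{1/2}\le C\big(2^{|l|/2}n^{-1/2}+H^d2^{-H}\big).$$
*In the general model, this remains true if the actual conditional density is only within $O(2^{-H})$ of $f$ in supremum norm.*

**Proof.** By polynomial interpolation on a rescaled fixed grid, it suffices to estimate $\Delta_lf(x)$ at one point $x\in R_l$. This value is the integral of $f$ against a product kernel. The $j$th factor is bounded by $C2^{l_j}$ and supported on $[0,2^{-(l_j-1)_+})$.

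Let $\omega$ be the product of the factors for $\mathbf s$, and let $R_v\subset[0,1]^d$ be the product of their supporting intervals. Then $\phi(v)\le H$, where $\phi$ is defined in the same way in dimension $d$. In the general model, let $Y_i$ be the remaining factor, of level $l_\theta$, evaluated at $\theta_i$. In the homoscedastic model, put $Y_i=\theta_i$ and $l_\theta=0$.

The target is $\int\omega u$, where $u(\mathbf s)=E[Y|\mathbf s]$. We have ${\rm Var}(Y|\mathbf s)\le C2^{l_\theta}$, and $u$ is a function of $T(\mathbf s)$ with bounded $C^\beta$ norm. By Lemma 1, $u_H=\sum_{\phi(m)\le H}\Delta_mu$ satisfies $\|u-u_H\|_\infty\le CH^d2^{-H}$.

*A space containing $u_H$.* Put $M=(1+\kappa)H$. For $m\geq v$, let $V_m$ be the space of functions on $R_v$ that are polynomials of degree at most $\alpha$ in each variable on each dyadic cell of shape $m$. Let $V$ be the sum of the $V_m$ with $|m|\le M$.

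For a set $S$ of coordinates, the definition of $\phi$ gives
$$\sum_{j\in S}m_j\le\phi(m)\max(1/\alpha,|S|/\beta).$$
Apply this to $m$ on $S=\{j:m_j>v_j\}$ and to $v$ on the complement. The two maxima add up to at most $1+\kappa$. Hence $\phi(m)\le H$ implies $\sum_j\max(m_j,v_j)\le M$, and the restriction of $u_H$ to $R_v$ lies in $V$.

The space $V$ is an orthogonal sum of at most $(M+1)^d$ tensor-product detail spaces, each contained in some $V_m$ with $|m|\le M$. The vector $\Psi$ formed by an orthonormal basis of $V$, extended by zero outside $R_v$, therefore satisfies
$$|\Psi(\mathbf s)|^2\le CM^d2^M\le Cn^{1-c}.$$
Integrating shows that $\dim V$ obeys the same bound.

*Weights.* As in Cohen et al. (2013), we control $\Sigma=\sum_i\Psi(\mathbf s_i)\Psi(\mathbf s_i)^t$ by the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). It implies that a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $B$, whose expectation is at least $\mu I$, has an eigenvalue below $\mu/2$ with probability at most $ke^{-\mu/(8B)}$.

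Here $\mu=n/L$, so this probability is smaller than any power of $n$. On that event we return zero, which has bounded error. Otherwise we return $\sum_iw_iY_i$, where
$$w_i=\Psi(\mathbf s_i)^t\,\Sigma^{-1}\int\omega\Psi.$$
These weights satisfy
$$\sum_iw_iu_H(\mathbf s_i)=\int\omega u_H,\qquad\sum_iw_i^2\le\frac{2L}n\|\omega\|_2^2\le\frac{C2^{|v|}}n.$$
The conditional variance is thus at most $C2^{|l|}/n$. The conditional bias is at most $\|u-u_H\|_\infty(C+\sum_i|w_i|)$. The expected number of summaries in $R_v$ is at most $Cn2^{-|v|}$, so $E(\sum_i|w_i|)^2\le C$ by the Cauchy–Schwarz inequality. This proves the bound.

A perturbation of the conditional density by $O(2^{-H})$ changes $E[Y|\mathbf s]$ by $O(2^{-H})$ and preserves the variance bound. This proves the last statement. ∎

### The linear estimator

By Lemmas 1 and 2, the root mean square error of (1) is at most
$$C\sum_l\min\big(2^{-\phi(l)},\,2^{|l|/2}n^{-1/2}\big)+CH^{2D}2^{-H}.\tag{4}$$
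The last term is $o(n^{-1/(\kappa+2)})$ and is negligible in both cases below.

Suppose $\beta<\alpha D$, and put $\nu=\max_jl_j-\min_jl_j$. Start from $k=(\beta/D,\dots,\beta/D)$ and move mass $1/D$ from a smallest coordinate of $l$ to a largest one. The result is admissible because $1\le\beta\le\alpha D-1$. Hence $\phi(l)\ge(\beta|l|+\nu)/D$.

At most $(\nu+1)^D$ indices share given values of $|l|$ and $\nu$. Summing first over $|l|$, the sum in (4) is at most
$$Cn^{-\beta/(2\beta+D)}\sum_{\nu\ge0}(\nu+1)^D2^{-\nu/(2\beta+D)}\le Cn^{-\beta/(2\beta+D)}.$$

If $\beta\ge\alpha D$, then $\phi(l)=\alpha|l|$, and the sum is at most $C(\log n)^{D-1}n^{-\alpha/(2\alpha+1)}$. This proves the upper bounds of Theorem 3, and those of Theorem 1 when $\beta<\alpha D$.

### Counting the peaks

From now on, $\beta=\alpha D$.

**Lemma 3.** *There is a constant $C$, independent of $J$ and $q$, such that:*

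*(a) the difference of two elements of $\mathcal F$ has at most $Cq^D$ $q$-peaks;*

*(b) for every $f\in\mathcal F^\uparrow$, the set $P_q(f)$ has at most $Cq^D$ elements.*

**Proof.** Each index to be counted is a $q$-peak of a difference $f-\tilde f$. The function $f$ is fixed, and in case (a) so is $\tilde f$. Every $q$-peak satisfies
$$\big||l|-J\big|\le2q/\eta=24q.\tag{5}$$

*Step 1: separated peaks.* By permuting coordinates, it suffices to count peaks with $l_1\ge\dots\ge l_D$. Let $r=2\alpha+3$, and let $K>24$ be an integer to be chosen. We show that, once $l_1,\dots,l_{j-1}$ are fixed, $l_j$ takes at most $2rKq$ values. This gives the lemma.

Suppose otherwise. Then there are peaks $l^0,\dots,l^r$ that agree before coordinate $j$, and whose $j$th coordinates $m_0,\dots,m_r$ satisfy $m_{a+1}\ge m_a+2Kq$. By (5), $j<D$. Let $F_a=f-f_a$ be the difference attached to $l^a$, and let $v^a$ be $l^a$ with coordinate $j$ deleted.

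The coordinates are ordered, and by (5) the sums $\sum_{i\ge j}l_i^b$ differ from each other by at most $48q$. Therefore
$$\min v^b\le\frac{\sum_{i\ge j}l_i^b}{D-j+1}\le m_0+48q.\tag{6}$$
Put $\varepsilon=2^{-Kq}$. We write $O_*(\varepsilon)$ for a quantity bounded by $2^{Cq}\varepsilon$, with $C$ independent of $K$, $q$ and $J$.

*Step 2: a nearly triangular matrix.* Choose $x^a\in R_{l^a}$ with $|\Delta_{l^a}F_a(x^a)|\ge2^{-q-1}\delta$. For a function $F$ on the cube, apply $2^{\alpha|v^b|}\Delta_{v^b}$ in the variables other than $j$, and evaluate those variables at the coordinates of $x^b$. Denote the resulting function of one variable by $F^b$. Define
$$\Gamma_au=2^{\alpha m_a}\Delta_{m_a}u(x_j^a),\qquad Z_{ab}=\Gamma_aF_a^b,\qquad1\le a,b\le r.$$
Thus $Z_{ab}$ is a value of $2^{\alpha|l|}\Delta_lF_a$ at a point of $R_l$, where $l=(m_a,v^b)$.

By Lemma 1, $|Z_{ab}|\le C$. By (5), $|Z_{aa}|\ge2^{-Cq}$. For $a<b$, the bound $\|F_a\|\le2^q$ gives
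$$|Z_{ab}|\le2^q\,2^{\alpha(|l^b|-J+m_a-m_b)}=O_*(\varepsilon).$$
Every permutation other than the identity uses an entry above the diagonal, so
$$|\det Z|\ge2^{-Cq}-2^{Cq}\varepsilon.\tag{7}$$
We will show that $Z$ is within $O_*(\varepsilon)$ of a singular matrix. Since its entries are bounded, this gives $\det Z=O_*(\varepsilon)$, which contradicts (7) when the constant $K$ is large enough.

*Step 3: proof of (a).* Write $f=G\circ T$ and $\tau=T_j-T_j(0)$. Expand $G$ to degree $\alpha$ in its $j$th argument, around $T_j(0)$. At $x_j=y$, the integral remainder is $\tau(y)^{\alpha+1}$ times a composite function of the other variables, whose outer function has $\alpha(D-1)-1$ bounded derivatives.

Apply the integration by parts of Lemma 1 to this remainder, with $\alpha-1$ derivatives in a coordinate where $v^b$ is smallest and $\alpha$ derivatives in each of the others. We obtain
$$f^b(y)=\sum_{k=0}^\alpha A_{bk}\,\tau(y)^k+O\big(2^{\min v^b}y^{\alpha+1}\big).\tag{8}$$
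The same expansion holds for $f_a^b$, with coefficients $A^a_{bk}$ and a function $\tau_a$.

The functional $\Gamma_a$ involves only $y<2^{1-m_a}$ and has norm at most $C2^{\alpha m_a}$. By (6), the remainders contribute $O(2^{\min v^b-m_a})=O_*(\varepsilon)$. Hence
$$Z_{ab}=\sum_{k=0}^\alpha A_{bk}\,\Gamma_a\tau^k-\sum_{k=0}^\alpha A^a_{bk}\,\Gamma_a\tau_a^k+O_*(\varepsilon).\tag{9}$$
In case (a), $A^a_{bk}$ does not depend on $a$. The two sums then form a matrix of rank at most $2\alpha+2<r$, as required.

*Step 4: proof of (b).* Now $f_a$ varies with $a$. We use invertibility to recover its coefficients from those of $f$ at an intermediate scale. Put $m_*=m_0+Kq$ and $w=2^{-m_*}$. On $[0,w)$,
$$|\Pi_{m_*}F_a^b|\le2^{\alpha|v^b|}\sum_{m\le m_*}|F_a|_{(m,v^b)}\le C2^q\,2^{\alpha(|l^b|-J-m_b)}=w^\alpha O_*(\varepsilon),$$
because $m_b\ge m_*+Kq$. By (6), the remainders in (8) are also $w^\alpha O_*(\varepsilon)$ on this interval. So, on $[0,w)$,
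$$\Pi_{m_*}\sum_kA^a_{bk}\tau_a^k=\Pi_{m_*}\sum_kA_{bk}\tau^k+w^\alpha O_*(\varepsilon).\tag{10}$$

The function $\sigma(y)=\tau_a(wy)/w$ on $[0,1]$ vanishes at zero and is bi-Lipschitz with constant $L$. For any such $\sigma$, the map $\gamma\mapsto\Pi_0\sum_{k=0}^\alpha\gamma_k\sigma^k$ is injective. Indeed, a nonzero polynomial of degree at most $\alpha$ in $\sigma$ has at most $\alpha$ zeros. Some polynomial in $y$ of degree at most $\alpha$ has the same signs, and the two are not orthogonal.

The set of such $\sigma$ is compact in $C[0,1]$, so the inverses of these maps are uniformly bounded. Apply the inverse to (10) to recover the numbers $w^kA^a_{bk}$, and divide by $w^k\ge w^\alpha$. This gives
$$A^a_{bk}=\sum_{k'=0}^\alpha B^a_{kk'}A_{bk'}+O_*(\varepsilon),$$
where the matrix $B^a$ does not depend on $b$.

Substitute this into (9). Since $\|\tau_a^k\|_{C^\alpha}\le C$, we have $|\Gamma_a\tau_a^k|\le C$. Up to $O_*(\varepsilon)$, every row of $Z$ is therefore a combination of the $\alpha+1$ vectors $(A_{bk})_{1\le b\le r}$. So $Z$ is again within $O_*(\varepsilon)$ of a singular matrix. ∎

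**Lemma 4.** *There is $c_0\in(0,1)$ such that every difference $F$ of two elements of $\mathcal F$ satisfies $|F(0)|\le C\delta\Lambda^{1-c_0}$, where $\Lambda=\max(2,\|F\|)$.*

**Proof.** Lemma 1 and the definition of the norm give
$$|F|_l\le\delta\min\big(C2^{\alpha(J-|l|)},\ \Lambda2^{-\eta|J-|l||}\big)\le C\delta\Lambda^{\alpha/(\alpha+\eta)}.$$
Let $q_0=\lceil\log_2\Lambda\rceil$. For $q\ge q_0$, Lemma 3(a) shows that at most $Cq^D$ indices have $|F|_l\ge2^{-q}\delta$. Therefore
$$|F(0)|\le\sum_l|F|_l\le C\delta\,q_0^D\Lambda^{\alpha/(\alpha+\eta)}+C\delta\sum_{q>q_0}q^D2^{-q}.$$
Any positive $c_0<\eta/(\alpha+\eta)$ will do. ∎

### The nonlinear estimators

Here $\kappa=1/\alpha$, so $H\ge\alpha J+J/5$. Also $2^{|l|/2}n^{-1/2}\le\delta2^{-(J-|l|)/2}$. Since $2\eta=1/6$, Lemma 2 gives, for the true function $f$,
$$E[e_l(f)^2]\le C,\qquad|l|\le J.\tag{11}$$
Put $F=f-\hat f$. By Lemma 1, the terms with $|l|\ge J$ in the definition of $\|F\|$ are bounded by a constant $C_0\ge2$.

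*Criterion (2).* By (11) and Lemma 3(b),
$$E[\lambda(f)^2]\le C\sum_lq_l(f)^{-2D-2}\le C\sum_{q\ge1}q^{-D-2}\le C.$$
If $\|F\|\le C_0$, Lemma 4 gives $|F(0)|\le C\delta$. Otherwise the supremum defining $\|F\|$ is attained at some $l$ with $|l|<J$. Put $X=2^{\eta(J-|l|)}\|F\|$ and $q=\lceil\log_2X\rceil$.

Then $\|F\|\le X$ and $|F|_l\ge\delta/X$, so $l$ is a $q$-peak of both $F$ and $-F$. Consequently $q_l(f)\le q$ and $q_l(\hat f)\le q$, and
$$X\le e_l(f)+e_l(\hat f)\le(2\lambda(f)+1)\lceil\log_2X\rceil^{D+1}.$$
It follows that $\|F\|^{1-c_0}\le X^{1-c_0}\le C(1+\lambda(f))$. By Lemma 4,
$$E[F(0)^2]\le C\delta^2\le Cn^{-2\alpha/(2\alpha+1)}.$$

*Criterion (3).* A median exceeds $t$ only if more than half of the independent block values do. By (11), this has probability at most $(C/t)^N$. There are at most $(J+1)^D\le e^N$ indices, so $P(\lambda(f)>t)\le(eC/t)^N$. Since $N\ge3$, we get $E[\lambda(f)^2]\le C$.

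For each $l$, there is a block in which the discrepancies of $f$ and $\hat f$ are both at most their medians. Hence $\|F\|\le\max(C_0,2\lambda(f)+1)$. By Lemma 4,
$$E[F(0)^2]\le C\delta^2\le C(N/n)^{2\alpha/(2\alpha+1)}.$$
Since $N\asymp\log\log n$, this completes the proof of Theorem 1. ∎

## APPENDIX C. Proof of the upper bounds in Theorems 2 and 4

**Theorem 2.** Appendix B with $D=d$, together with the Lipschitz continuity of $f$, gives
$$\sup_{\mathbf s}E[(\hat f(\mathbf s)-f(\mathbf s))^2]\le C\Big(n^{-\frac{2\beta}{2\beta+d}}+(\ell_n/n)^{\frac{2\alpha}{2\alpha+1}}\Big).$$
Given the first half of the simulations, the $\theta_i^*$ are independent with density
$$\tilde g(\theta)=\int h\big(\theta-\hat f(\mathbf s_{obs})+\hat f(\mathbf s)-f(\mathbf s)\big)\,p(\mathbf s)\,d\mathbf s.$$
Since $\|\tilde g\|_{C^2}\le L$, the kernel estimator of $\tilde g(\theta_0)$ has conditional mean square error at most $Cn^{-4/5}$. Moreover,
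$$|\tilde g(\theta_0)-g(\theta_0|\mathbf s_{obs})|\le L|\hat f-f|(\mathbf s_{obs})+L\int|\hat f-f|\,p.$$
Squaring and taking expectations proves the bound. ∎

**Theorem 4.** Let $N=\lceil n^{2/3}\rceil$. Use the order statistics of the first half of the simulations to cut each axis into $N$ cells with nearly equal counts, of order $n^{1/3}$. By binomial tail bounds, all cells have marginal probability between $1/(2N)$ and $2/N$, except on an event of probability $O(1/n)$. Their images under $T_j$ then have lengths between $1/(2LN)$ and $2L/N$. Condition on such a partition.

In the second half of the simulations, replace a summary lying in cell $k$ by an independent uniform point of $((k-1)/N,k/N)$. Replace each observed summary by the midpoint of the corresponding interval. The new vector $\mathbf x$ has a density bounded above and below by constants.

Let $\tilde T_j$ be a $C^1$ map of $[0,1]$ into itself, with slopes in $[1/(2L),2L]$, that lies within $1/N$ of the piecewise linear map sending $k/N$ to the image of the $k$th cut point. Since $G$ is Lipschitz, the conditional density of $\theta$ given $\mathbf x$ is uniformly within $C/N$ of
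$$f(\theta,\mathbf x)=G(\theta,\tilde T(\mathbf x)).$$
Likewise, $g(\theta_0|\mathbf s_{obs})$ is within $C/N$ of $f(\theta_0,\mathbf x_{obs})$.

The function $f$ belongs to $\mathcal F^\uparrow$ with $\alpha=1$ and a larger constant $L$. As $1/N=O(2^{-H})$, Lemma 2 applies. That lemma is the only place where Appendix B uses the distribution of the simulations, so the bound of Theorem 1(i) holds with $\alpha=1$. Truncating the estimator to $[0,L]$ makes the exceptional event contribute $O(1/n)$. The construction uses the summaries only through their ranks. ∎

## References

Akakpo, N. (2016). Multivariate intensity estimation via hyperbolic wavelet selection. arXiv:1611.07237.

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 285–314.

Barber, S., Voss, J. and Webster, M. (2015). The rate of convergence for approximate Bayesian computation. *Electron. J. Statist.* 9, 80–105.

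Beaumont, M. A., Zhang, W. and Balding, D. J. (2002). Approximate Bayesian computation in population genetics. *Genetics* 162, 2025–2035.

Biau, G., Cérou, F. and Guyader, A. (2015). New insights into approximate Bayesian computation. *Ann. Inst. H. Poincaré Probab. Statist.* 51, 376–403.

Blum, M. G. B. (2010). Approximate Bayesian computation: a nonparametric perspective. *J. Amer. Statist. Assoc.* 105, 1178–1187. arXiv:0904.0635.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 819–834.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1416–1437.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35, 2589–2619.

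Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37, 1360–1404.

Li, W. and Fearnhead, P. (2018). Convergence of regression-adjusted approximate Bayesian computation. *Biometrika* 105, 301–318.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 1875–1897.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4, 240–243.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 2477–2498.

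Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
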